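# An Infeasible Interior-Point LP Algorithm with One Preconditioner and Õ(√n) Inner Iterations per Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a long-step primal-dual interior-point algorithm for a solvable linear program $\min\{c^Tx : Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$ has full row rank. It starts from a well-centered point that is feasible or dominates an optimal solution. Each outer iteration builds one preconditioner and halves both the residuals and the bound on the duality gap. For every such $A$, we construct in polynomially many operations a basis preconditioner with which an outer iteration needs $O(\sqrt n\log^{5/2}n)$ basis solves and matrix-vector products. No condition number appears. For network flows, the maximum spanning tree achieves the same bound. We prove a lower bound of $\Omega(\sqrt n)$ for deterministic methods that halve the gap using only such operations with a given maximum volume basis. With a Cholesky factor as the preconditioner, an outer iteration costs $O(F)+\tilde O(n^2)$ operations with high probability, where $F$ is the cost of forming and factoring the sparse normal matrix once. All results assume exact real arithmetic.

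**Keywords:** Linear programming, interior-point methods, basis preconditioners, iterative solvers, factorization norm, sparse Cholesky factorization.

**AMS subject classification:** 65F08, 90C05, 90C51, 90C60.

## 1 Introduction

We study the primal-dual pair of linear programming (LP) problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}, \tag{1}$$

with $A\in\mathbb R^{m\times n}$. A classical short-step interior-point (IP) method reaches relative accuracy $\epsilon$ after $O(\sqrt n\log\epsilon^{-1})$ factorizations of a normal matrix $AD^2A^T$, where $D$ is diagonal. An *iterative* IP method replaces these factorizations by *inner iterations*. Each one applies a preconditioner and multiplies by $A$ and $A^T$. Two counts then matter: the number of preconditioners built and the total number of inner iterations.

Monteiro and O'Neal [14] bounded both counts for the maximum weight basis preconditioner of [18, 15]. Their method builds $O(n^2\log\epsilon^{-1})$ bases and spends $O(\varphi_A\log(n\varphi_A))$ conjugate gradient steps on each. The condition number $\varphi_A$ can be exponentially large. Schork and Gondzio [19] obtained a practical solver by choosing bases according to their volume. With sketching preconditioners [3, 5], logarithmically many inner iterations per Newton step suffice, but a dense factorization is needed at each of the $O(\sqrt n\log\epsilon^{-1})$ steps of [5]. Lee and Sidford [12] need only $\tilde O(\sqrt m\log\epsilon^{-1})$ linear systems, again with changing matrices.

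In the other direction, Jiang, Kyng and Zöcklein [9] recently showed that one matrix inversion per constant-factor decrease of the gap is enough. Their basic recentering procedure applies the resulting projection $O(n^2\log n)$ times. Their fast procedure takes $\tilde O(n^2)$ time once the projection has been formed as a dense $n\times n$ matrix.

We show that the two counts can be small together, even when the preconditioner is only a basis of $A$. Our algorithm builds $\lceil\log_2\epsilon^{-1}\rceil$ preconditioners and performs $\tilde O(\sqrt n\log\epsilon^{-1})$ inner iterations *in total*. Up to logarithms, it therefore uses no more basis solves than the short-step method uses factorizations. For deterministic methods working with a given maximum volume basis, the exponent $1/2$ per outer iteration is optimal.

The same analysis gives an arithmetic bound for sparse problems. If forming and factoring the normal matrix costs $F$, then one bit of accuracy costs $O(F)+\tilde O(n^2)$, compared with the classical $O(\sqrt nF)$. The factor $\sqrt n$ has previously been removed or reduced for dense matrices [4, 9], for small treewidth [7], and for small separators [6]. Our bound holds for every sparsity pattern and every elimination order.

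The inner solver does not solve Newton systems. It alternates two sequences of entropy projections, and we bound its length by estimating one determinant in two ways. Several ingredients come from earlier work.

- Restoring the linear equations through the basic variables is the idea of [14].
- The $\ell_1$ stability of the central path is standard; see [21, 9].
- One of our two projections is the update of totally corrective boosting [22].
- The relation between minors and the norm $\gamma_2$ is due to Matoušek, Nikolov and Talwar [13].
- Decay of singular values was used to analyze tree preconditioners in [20].

Also related is the work of Karmarkar, O'Carroll and Sidford [10], who solve matrix games with bounded entries to accuracy $\delta$ with $\tilde O(\delta^{-2/3})$ products. Our inner problem is a game with $\delta\approx1/n$. We obtain the exponent $1/2$ by a different algorithm, under a stronger property of the matrix that we show a basis can provide.

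Section 2 describes the algorithm and states the results. Section 3 contains the proofs, and Section 4 discusses limitations and open questions.

### 1.1 Terminology and Notation

We write $e$ for the all-ones vector, $\circ$ for the componentwise product, and $\Delta_N$ for the set of probability vectors in $\mathbb R^N$. The diagonal matrices of $x,s,w,q$ are $X,S,W,Q$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the sum of the singular values is $\|\cdot\|_*$.

A *flop* is an arithmetic operation, comparison, square root or logarithm on real numbers. The symbol $\tilde O$ hides powers of the logarithm of the dimension. "With high probability" means that the failure probability is at most a prescribed inverse polynomial in the dimension.

For a matrix $M$, let $\gamma_2(M)$ be the minimum, over all factorizations $M=UV^T$, of the largest row norm of $U$ times the largest row norm of $V$. This is a norm, and [11, 13]

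$$\gamma_2(M)=\max\{\|W^{1/2}MQ^{1/2}\|_* : w,q\text{ probability vectors}\}. \tag{2}$$

By its definition, $\gamma_2$ is unchanged by transposition, permutations and padding with zeros. The definition also gives

$$\max_{i,j}|M_{ij}|\le\gamma_2(M)\le\|M\|,\qquad \gamma_2(EM)\le\gamma_2(M)\max_i\sum_j|E_{ij}|. \tag{3}$$

## 2 Main Results

Section 2.1 reduces an outer iteration to finding a nonnegative point in an affine set. Sections 2.2 and 2.3 supply the preconditioners and the solver for that problem. Section 2.4 gives the main theorem and the lower bound, and Section 2.5 gives two applications.

### 2.1 Preliminaries and Motivation

Let $(x^0,s^0,y^0)$ be the starting point. Set $\mu_0=(x^0)^Ts^0/n$, $r_p^0=Ax^0-b$ and $r_d^0=A^Ty^0+s^0-c$. The following assumptions are in force throughout.

**Assumption 1** *The matrix $A$ has rank $m$, with $1\le m<n$, and (1) has an optimal solution.*

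**Assumption 2** *We have $(x^0,s^0)>0$ and $x^0\circ s^0\ge2^{-10}\mu_0e$. Either $(r_p^0,r_d^0)=0$, or $(x^0,s^0)\ge(\bar x,\bar s)$ for some optimal $(\bar x,\bar s,\bar y)$.*

The domination condition is the one used in [14]. Assumption 2 holds whenever $x^0=s^0$ is a large enough multiple of $e$. For $\eta\in(0,1]$, define

$$\begin{aligned}
\mathcal F(\eta)&=\{(x,s): Ax=b+\eta r_p^0,\ \ A^Ty+s=c+\eta r_d^0\text{ for some }y\},\\
\mathcal W(\eta)&=\{(x,s)\in\mathcal F(\eta): (x,s)>0,\ \ x\circ s\ge2^{-10}\eta\mu_0e,\ \ x^Ts\le n\eta\mu_0\}.
\end{aligned}$$

Thus $(x^0,s^0)\in\mathcal W(1)$. An outer iteration will move from $\mathcal W(\eta)$ to $\mathcal W(\eta/2)$.

Fix $(x,s)\in\mathcal W(\eta)$, and let

$$D=X^{1/2}S^{-1/2},\quad \tau=(2^{-10}\eta\mu_0)^{1/2},\quad \hat b=\frac{b+\eta r_p^0/2}{\tau},\quad \hat c=\frac{D(c+\eta r_d^0/2)}{\tau}. \tag{4}$$

The point $(\tau Du,\tau D^{-1}v)$ lies in $\mathcal F(\eta/2)$ exactly when $(u,v)$ lies in

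$$\mathcal M=\{(u,v): ADu=\hat b,\ \ v-\hat c\in\operatorname{Range}(DA^T)\}.$$

Any two points of $\mathcal M$ satisfy $(u-u')^T(v-v')=0$, that is,

$$u^Tv+u'^Tv'=u^Tv'+u'^Tv. \tag{5}$$

The same identity holds in each $\mathcal F(\eta)$. It shows that $u^Tv$ is an affine function on $\mathcal M$. Hence so is

$$\Lambda(u,v)=\big(16u-e,\ \ 16v-e,\ \ u+v-16e,\ \ 512-u^Tv/n\big)\in\mathbb R^{3n+1}.$$

**Lemma 2.1** *Let $(x,s)\in\mathcal W(\eta)$.*

*(a) If $(u,v)\in\mathcal M$ and $\Lambda(u,v)\ge0$, then $(\tau Du,\tau D^{-1}v)\in\mathcal W(\eta/2)$.*

*(b) There is a positive $(u^*,v^*)\in\mathcal M$ with $e^T(u^*+v^*)\le2944n$ such that $z^*=\Lambda(u^*,v^*)$ satisfies $z^*\ge e$ and $e^Tz^*\le2^{16}n$.*

So any nonnegative point of the affine set $\Lambda(\mathcal M)$ will do. Moreover, this set contains a point with unit margin and $\ell_1$ norm $O(n)$.

### 2.2 Preconditioners

By a *preconditioner* we mean a matrix $R\in\mathbb R^{n\times m}$ with $ADR=I$. It is used only through products with $R$ and $R^T$. We measure its quality by

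$$\Gamma(R)=1+\gamma_2(RAD).$$

The *Cholesky preconditioner* is $R=DA^T(AD^2A^T)^{-1}$. For a basis $\mathcal B$ with complement $\mathcal N$, the *basis preconditioner* has the rows of $D_{\mathcal B}^{-1}A_{\mathcal B}^{-1}$ in the positions $\mathcal B$ and zero rows elsewhere. The nonzero rows of $RAD$ then form $[I\ \ M]$, where

$$M=D_{\mathcal B}^{-1}A_{\mathcal B}^{-1}A_{\mathcal N}D_{\mathcal N}$$

is the scaled tableau. Thus $\Gamma(R)\le2+\gamma_2(M)$.

Let $\operatorname{vol}(\mathcal B)=|\det(A_{\mathcal B}D_{\mathcal B})|$. For $\mathcal I\subseteq\mathcal B$ and $\mathcal J\subseteq\mathcal N$ of equal size,

$$|\det M_{\mathcal I\mathcal J}|=\operatorname{vol}((\mathcal B\setminus\mathcal I)\cup\mathcal J)/\operatorname{vol}(\mathcal B). \tag{6}$$

Exchanges of single columns control the entries of $M$. To control $\gamma_2(M)$, we also exchange blocks of columns.

**Block Exchange Algorithm**

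1. Choose $\mathcal B$ by applying Lemma 3.1 below to $AD$ with uniform weights.
2. **Repeat:**
   - (a) Form $M$. If some $|M_{ij}|>2$, exchange $i$ and $j$ and restart step 2.
   - (b) Find probability vectors $w,q$ with $\|W^{1/2}MQ^{1/2}\|_*\ge\gamma_2(M)-1$.
   - (c) If $\|W^{1/2}MQ^{1/2}\|_*\le6(1+\log m)$, return $\mathcal B$.
   - (d) Otherwise, use Lemma 3.2 to find $\mathcal I,\mathcal J$ with $|\det M_{\mathcal I\mathcal J}|>2$, and exchange them.

The *maximum weight basis* used in [14] is simpler: it is chosen greedily in decreasing order of $D_{ii}$. Let $\bar\chi_A=\max_{\mathcal B}\|A_{\mathcal B}^{-1}A\|$.

**Proposition 2.2** *For every positive diagonal $D$, the following hold.*

*(a) The Cholesky preconditioner has $\Gamma\le2$.*

*(b) The Block Exchange Algorithm takes $n^{O(1)}$ flops and returns a basis with $\Gamma=O(\log n)$. Every basis of maximum volume also has $\Gamma=O(\log n)$.*

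*(c) The maximum weight basis has $\Gamma=O(\bar\chi_A\log n)$. If $A$ is totally unimodular, it has $\Gamma=O(\log n)$.*

### 2.3 Iteration Complexity for the Inner Solver

Let $\Phi:\mathbb R^N\to\mathbb R^N$ be affine and let $\rho\ge N\ge2$. Suppose that some unknown $z^*$ satisfies

$$\Phi(z^*)=z^*,\qquad z^*\ge e,\qquad e^Tz^*\le\rho. \tag{7}$$

We seek $z$ with $\Phi(z)\ge0$. Define the residual $f$, its matrix $G$, and the negative entropy $\psi$ by

$$f(z)=z-\Phi(z)=G(z-z^*),\qquad \psi(z)=\sum_iz_i\log z_i.$$

**Algorithm EP** (entropy projections)

**For** $t=0,1,2,\dots$ **do**

- (a) Let $\hat z^t$ minimize $\psi$ over
$$\mathcal Z_t=\{z\in[1/2,2\rho]^N:\ (p^i)^Tf(z)=0\text{ for all }i<t\}.$$
Compute $z^t$ satisfying these $t$ equations and $\|z^t-\hat z^t\|\le1/4$.
- (b) Evaluate $f^t=f(z^t)$.
- (c) Find either $\lambda\in\Delta_{t+1}$ with $\sum_{j\le t}\lambda_jf^j\le e/4$, or $p\in\Delta_N$ with $p^Tf^j\ge1/8$ for all $j\le t$. In the first case, **return** $z=\sum_{j\le t}\lambda_jz^j$.
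- (d) Let $\hat p^t$ minimize $\psi(p+e/N)$ over
$$\mathcal P_t=\{p\in\Delta_N:\ p^Tf^j\ge1/16\text{ for all }j\le t\}.$$
Compute $p^t\in\mathcal P_t$ with $\|p^t-\hat p^t\|\le1/N$.
- (e) Compute $G^Tp^t$.

Steps (b) and (e) determine the new equation, since $(p^t)^Tf(z)=(p^t)^Tf^t+(G^Tp^t)^T(z-z^t)$. They are the only steps that access $\Phi$. The exact minimizers $\hat z^t$ and $\hat p^t$ need not be computed.

**Theorem 2.3** *Under (7), Algorithm EP is well defined. It returns $z$ with $\Phi(z)\ge0$ after at most*

$$1+O\big(\sqrt{\rho\,\gamma_2(G)}\,\log^2\rho\big)$$

*iterations.*

When $t=\tilde O(\sqrt N)$, the remaining steps cost, up to logarithms, as much as orthogonalizing a vector against $t$ others.

**Proposition 2.4** *Suppose also that $\rho$ and $\gamma_2(G)$ are at most $N^{O(1)}$. Then a randomized procedure carries out steps (a), (c) and (d) of iteration $t$, with high probability, in $\tilde O(N(t+1)+t^{5/2})$ flops.*

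### 2.4 The Iterative IP Algorithm

Let $N=3n+1$. Given $z=(z',z'',z''')\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n+1}$, put $u'=(z'+e)/16$ and $v'=(z''+e)/16$, and define

$$\Pi(z)=\big(u'-R(ADu'-\hat b),\ \ \hat c+DA^TR^T(v'-\hat c)\big),\qquad \Phi(z)=\Lambda(\Pi(z)). \tag{8}$$

For a basis preconditioner, $\Pi$ keeps $u'_{\mathcal N}$ and $v'_{\mathcal B}$ and recomputes the other variables from the linear equations.

**Algorithm IIP-EP**

1. **Start:** Let $\epsilon\in(0,1)$ and $(x^0,s^0,y^0)$ be given.
2. **For** $k=0,\dots,\lceil\log_2\epsilon^{-1}\rceil-1$ **do**
   - (a) Compute the quantities (4) for $(x,s)=(x^k,s^k)$ and $\eta=2^{-k}$.
   - (b) Build a preconditioner $R$.
   - (c) Run Algorithm EP on (8) with $\rho=2^{16}n$, and call its output $z$.
   - (d) Set $(u,v)=\Pi(z)$ and $(x^{k+1},s^{k+1},y^{k+1})=\tau\,(Du,\ D^{-1}v,\ R^T(\hat c-v))$.

**Theorem 2.5** *Under Assumptions 1 and 2, the iterates of Algorithm IIP-EP satisfy $(x^k,s^k)>0$ and*

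$$(x^k)^Ts^k\le2^{-k}(x^0)^Ts^0,\qquad Ax^k-b=2^{-k}r_p^0,\qquad A^Ty^k+s^k-c=2^{-k}r_d^0.$$

*An outer iteration with preconditioner $R$ performs*

$$O\big(\sqrt{n\,\Gamma(R)}\,\log^2n\big)$$

*inner iterations, each with $O(1)$ products with $A$, $A^T$, $R$ and $R^T$. If $\Gamma(R)=O(\log n)$, all its other work, apart from building $R$, can be done with high probability in $\tilde O(n^2)$ flops.*

Combining this with Proposition 2.2(b) gives our main result on bases.

**Corollary 2.6** *Under Assumptions 1 and 2, Algorithm IIP-EP with the Block Exchange Algorithm reduces the gap and the residuals by a factor $\epsilon$ using $\lceil\log_2\epsilon^{-1}\rceil$ basis preconditioners and*

$$O\big(\sqrt n\,\log^{5/2}n\ \lceil\log_2\epsilon^{-1}\rceil\big)$$

*inner iterations in total. The implied constant is absolute.*

We next show that the exponent of $n$ in one outer iteration cannot be lowered. Consider the instances

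$$A=[I\ \ M],\qquad b=Ae,\qquad c=e,\qquad\text{all minors of }M\text{ in }[-1,1]. \tag{9}$$

The point $(e,e,0)$ is feasible and exactly central, with gap $n$. By (6), the identity block is a maximum volume basis at this point. Solves with it are trivial, so an inner iteration amounts to $O(1)$ *queries*. A query submits vectors $a,d$ and receives $Ma$ and $M^Td$.

**Theorem 2.7** *For every sufficiently large $n$ there is an $m$ with the following property. Suppose that a deterministic algorithm is given $b$ and $c$, accesses $M$ only through queries, and returns a feasible $(x,s)\ge0$ with $x^Ts\le n/2$ on every $m\times n$ instance (9). Then it makes $\Omega(\sqrt n)$ queries on some instance, regardless of its other computations.*

One outer iteration of Algorithm IIP-EP, with its auxiliary problems solved deterministically, performs this task with $O(\sqrt n\log^{5/2}n)$ queries.

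### 2.5 Applications to Sparse Problems and Network Flows

Fix an ordering of the rows of $A$. Let $\alpha_j$ be the number of nonzeros in column $j$ of $A$. Let $\ell_i$ be the number in column $i$ of the symbolic Cholesky factor of $AA^T$. Put

$$F=\sum_j\alpha_j^2+\sum_i\ell_i^2.$$

Up to a constant, this is the usual flop count for forming and factoring $AD^2A^T$.

**Corollary 2.8** *Under Assumptions 1 and 2, each of the $\lceil\log_2\epsilon^{-1}\rceil$ outer iterations of Algorithm IIP-EP with the Cholesky preconditioner can be carried out, with high probability, in $O(F)+\tilde O(n^2)$ flops.*

**Proof:** Building $R$ costs $O(F+n)$. By the Cauchy–Schwarz inequality, a product with $A$, $A^T$, $R$ or $R^T$ costs $O(n+\sum_j\alpha_j+\sum_i\ell_i)=O(n+\sqrt{nF})$. There are $O(\sqrt n\log^2n)$ such products, and $n\sqrt F\log^2n\le F+n^2\log^4n$. Theorem 2.5 bounds the remaining work. ∎

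Now let $A$ be the node-arc incidence matrix of a connected digraph with $n$ arcs, with one row removed. It is totally unimodular, and its maximum weight basis is a maximum spanning tree. By Proposition 2.2(c), one bit of accuracy requires one spanning tree and $O(\sqrt n\log^{5/2}n)$ tree solves. The corresponding bounds in [14] are $O(n^2)$ trees and $O(m^{1/2}n^{5/2}\log n)$ tree solves. This improves the iteration count for the preconditioner of [18]. In running time it does not compete with [2].

## 3 Technical Results

We treat the preconditioners in Section 3.1 and the inner solver in Sections 3.2 and 3.3. The outer iteration is analyzed in Section 3.4, and the lower bound is proved in Section 3.5.

### 3.1 Results for the Preconditioners

The next two lemmas give a constructive form of the determinant bound in [13]. For the first, see also [17].

**Lemma 3.1** *Let $V$ have $k$ rows, and let $q$ be a probability vector with $VQV^T$ nonsingular. In polynomially many flops one can find $k$ columns $\mathcal J$ with $(\det V_{\mathcal J})^2\ge k!\,\det(VQV^T)$.*

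**Proof:** Multiplying $V$ on the left by a nonsingular matrix scales both sides equally, so assume $VQV^T=I$. Repeatedly choose the column farthest from the span of those already chosen. After $i$ choices, the $q$-average of the squared distances is the trace of an orthogonal projector of rank $k-i$. The next squared distance is therefore at least $k-i$. The product of the chosen squared distances is $(\det V_{\mathcal J})^2$. ∎

**Lemma 3.2** *Let $M$ have $m$ rows and let $\theta>0$. If probability vectors $w,q$ satisfy $\|W^{1/2}MQ^{1/2}\|_*>3\theta(1+\log m)$, then for some $k\ge1$ there is a $k\times k$ submatrix with $|\det M_{\mathcal I\mathcal J}|>\theta^k$. It can be found by one singular value decomposition and two applications of Lemma 3.1.*

**Proof:** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W^{1/2}MQ^{1/2}$. Since $\sum_{k\le m}1/k\le1+\log m$, some $k$ has $\sigma_k>3\theta/k$.

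Let $U$ hold the first $k$ left singular vectors, and put $V=U^TW^{1/2}M$. Then $\det(VQV^T)\ge\sigma_k^{2k}$. Lemma 3.1 and $UU^T\preceq I$ give $\mathcal J$ with

$$\det(M_{\mathcal J}^TWM_{\mathcal J})\ge(\det V_{\mathcal J})^2\ge k!\,\sigma_k^{2k}.$$

Applying Lemma 3.1 to $M_{\mathcal J}^T$ and $w$ gives $\mathcal I$ with

$$|\det M_{\mathcal I\mathcal J}|\ge k!\,\sigma_k^k\ge(k\sigma_k/2.72)^k>(1.1\,\theta)^k.\qquad∎$$

Together with (2), the lemma shows that

$$\gamma_2(M)\le3\theta(1+\log m)\quad\text{if, for all }k,\text{ every }k\times k\text{ minor of }M\text{ lies in }[-\theta^k,\theta^k]. \tag{10}$$

**Proof of Proposition 2.2:** (a) Here $RAD$ is an orthogonal projector, so (3) applies.

(b) For a maximum volume basis, use (6) and (10) with $\theta=1$.

The Block Exchange Algorithm stops only when $\gamma_2(M)\le6(1+\log m)+1$. Its initial basis has $\operatorname{vol}(\mathcal B)^2\ge n^{-m}\det(AD^2A^T)$. By the Cauchy–Binet formula, every basis has squared volume at most $\det(AD^2A^T)$. Each exchange at least doubles the volume, so there are $O(m\log n)$ exchanges.

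For step (b), note that

$$\|W^{1/2}MQ^{1/2}\|_*=\max\Big\{\operatorname{tr}(M^TY):\begin{pmatrix}W&Y\\Y^T&Q\end{pmatrix}\succeq0\Big\}.$$

Maximizing jointly over $(w,q,Y)$ is a semidefinite program with objective coefficients in $[-2,2]$. Its feasible set has diameter $O(1)$ and contains a ball of radius $n^{-O(1)}$ in its affine hull. The ellipsoid method therefore solves it to additive error 1 in $n^{O(1)}$ flops.

Step (d) is Lemma 3.2 with $\theta=2$. There $\sigma_1\le2$ and $\sigma_k>6/m$. In view of the spare factor $1.1^k$, a singular value decomposition of accuracy $n^{-O(1)}$ suffices.

(c) The greedy basis $\mathcal B$ maximizes $\prod_{i\in\mathcal B}D_{ii}$ over all bases. By (6), the absolute value of a $k\times k$ minor of $M$ is thus at most $|\det A_{\mathcal B'}|/|\det A_{\mathcal B}|$, where $\mathcal B'=(\mathcal B\setminus\mathcal I)\cup\mathcal J$. This ratio is the absolute value of a $k\times k$ minor of $A_{\mathcal B}^{-1}A$. It is at most $\bar\chi_A^k$, and at most 1 when $A$ is totally unimodular. Now apply (10). ∎

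### 3.2 Results for the Inner Solver

The main lemma says that entropy minimizers over nested sets move little in one fixed diagonal metric of small trace. Its proof uses the dyadic argument of the Rademacher–Menshov inequality.

**Lemma 3.3** *Let $\mathcal K_0\supseteq\dots\supseteq\mathcal K_{T-1}$ be nonempty compact convex sets of positive vectors. Let $a^t$ minimize $\psi$ over $\mathcal K_t$. Set $\beta=\psi(a^{T-1})-\psi(a^0)$ and $q_i=\max_ta_i^t$. Then*

$$\sum_{t=1}^{T-1}\|Q^{-1/2}(a^t-a^{t-1})\|^2\le4\beta,\qquad e^Tq\le2e^Ta^0+8\beta\lceil\log_2T\rceil^2.$$

**Proof:** Let $t<t'$. The midpoint of $a^t$ and $a^{t'}$ lies in $\mathcal K_t$, and the second derivative of $\xi\log\xi$ is $1/\xi$. Hence

$$\psi(a^t)\le\psi\Big(\frac{a^t+a^{t'}}2\Big)\le\frac{\psi(a^t)+\psi(a^{t'})}2-\frac18\sum_i\frac{(a_i^{t'}-a_i^t)^2}{\max\{a_i^t,a_i^{t'}\}}.$$

With square roots taken componentwise, it follows that

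$$\big\|\sqrt{a^{t'}}-\sqrt{a^t}\big\|^2\le\sum_i\frac{(a_i^{t'}-a_i^t)^2}{\max\{a_i^t,a_i^{t'}\}}\le4\big(\psi(a^{t'})-\psi(a^t)\big). \tag{11}$$

Summing the second inequality over consecutive indices proves the first claim.

Let $L=\lceil\log_2T\rceil$. Consider the dyadic intervals $I=[j2^l,(j+1)2^l]\subseteq[0,T-1]$ with $0\le l<L$, and let $\delta^I$ be the increment of $\sqrt{a^t}$ across $I$. Every $[0,t]$ is a union of at most $L$ such intervals with disjoint interiors. By the Cauchy–Schwarz inequality,

$$q_i\le2a_i^0+2\max_t\Big(\sqrt{a_i^t}-\sqrt{a_i^0}\Big)^2\le2a_i^0+2L\sum_I(\delta_i^I)^2.$$

By (11), the intervals of any one length contribute at most $4\beta$ to $\sum_I\|\delta^I\|^2$. There are at most $L$ lengths, so summing over $i$ proves the second claim. ∎

**Lemma 3.4** *If $U,V\in\mathbb R^{N\times T}$ with $T\le N$, and $K\in\mathbb R^{N\times N}$, then*

$$|\det(U^TKV)|^{1/T}\le\|U\|_F\,\|K\|_*\,\|V\|_F/T^2.$$

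**Proof:** Take thin QR factorizations $U=U_1U_2$ and $V=V_1V_2$. The arithmetic-geometric mean inequality for the squared singular values gives $|\det U_2|^{1/T}\le\|U\|_F/\sqrt T$, and likewise for $V_2$. The same inequality for the singular values gives $|\det(U_1^TKV_1)|^{1/T}\le\|U_1^TKV_1\|_*/T\le\|K\|_*/T$. Multiply the three bounds. ∎

**Proof of Theorem 2.3:** Every $\mathcal Z_t$ contains $z^*$. By the minimax theorem, at least one alternative in step (c) holds, and the second makes $\mathcal P_t$ nonempty. So the algorithm is well defined. All $z^j\ge e/4$, and hence the returned point satisfies $\Phi(z)=\sum_j\lambda_j(z^j-f^j)\ge0$.

Suppose that iterations $0,\dots,T-1$ finish without returning. Define

$$P=[p^0,\dots,p^{T-1}],\qquad Z=[z^0-z^*,\dots,z^{T-1}-z^*].$$

The $(i,j)$ entry of $P^TGZ$ is $(p^i)^Tf^j$. It vanishes for $i<j$ by step (a), and it is at least $1/16$ for $i=j$ by step (d). Therefore

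$$|\det(P^TGZ)|^{1/T}\ge1/16. \tag{12}$$

In particular, $T\le N\le\rho$. The determinant is unchanged if we replace $P$ and $Z$ by

$$P'=[p^0,\ p^1-p^0,\ p^2-p^1,\dots],\qquad Z'=[z^0-z^*,\ z^1-z^0,\ z^2-z^1,\dots].$$

First apply Lemma 3.3 to the sets $\mathcal Z_t$. Here $\hat z^0=e/2$ and $\beta\le\psi(z^*)-\psi(e/2)\le\rho\log\rho+\rho$. Let $q=z^*+\max_t\hat z^t$, so that $q\ge e$. We have $\|Q^{-1/2}(\hat z^0-z^*)\|^2\le e^Tz^*\le\rho$. Replacing $\hat z^t$ by $z^t$ changes each column of $Q^{-1/2}Z'$ by at most $1/2$ in norm. Thus

$$\|Q^{-1/2}Z'\|_F^2=O(\rho\log\rho),\qquad e^Tq=O(\rho\log^3\rho). \tag{13}$$

Next apply Lemma 3.3 to the sets $\mathcal P_t+e/N$. Their points have coordinate sum 2, so $\beta\le2\log N$. Let $w=e/N+\max_t\hat p^t$. Then $\|W^{-1/2}\hat p^0\|^2\le1$. Replacing $\hat p^t$ by $p^t$ changes each column of $W^{-1/2}P'$ by at most $2/\sqrt N$ in norm. Thus

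$$\|W^{-1/2}P'\|_F^2=O(\log\rho),\qquad e^Tw=O(\log^3\rho). \tag{14}$$

By (2), $\|W^{1/2}GQ^{1/2}\|_*\le\gamma_2(G)\sqrt{(e^Tw)(e^Tq)}$. Lemma 3.4 and (12)–(14) now give

$$\frac1{16}\le\frac{\|W^{-1/2}P'\|_F\,\|W^{1/2}GQ^{1/2}\|_*\,\|Q^{-1/2}Z'\|_F}{T^2}=O\Big(\frac{\gamma_2(G)\,\rho\log^4\rho}{T^2}\Big).$$

This is the required bound on $T$. ∎

### 3.3 Cost of the Auxiliary Problems

We use the following case of [1, Theorem 1.1]. Consider a feasible LP $\min\{g^T\xi:E\xi=h,\ 0\le\xi\le e\}$ with $N$ variables and $k\le N$ equations. Suppose that $1/\delta$ and the absolute values of all data are $N^{O(1)}$. Then in $\tilde O(Nk+k^{5/2})$ flops one can compute, with high probability, a point of the box whose objective value is at most the optimum plus $\delta$ and which satisfies $\|E\xi-h\|_\infty\le\delta$.

We extend this to separable objectives by piecewise linear approximation, in the spirit of [8].

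**Lemma 3.5** *The same conclusion holds for a convex objective $\phi(\xi)=\sum_i\phi_i(\xi_i)$ over any box, provided that the endpoints and the Lipschitz constants are $N^{O(1)}$ in size and each $\phi_i$ can be evaluated in $O(1)$ flops.*

**Proof:** Let $\xi^*$ be optimal, let $\xi$ be any point of the box, and let $\delta'>0$. Interpolate $\phi_i$ linearly between the following nodes: $\xi_i$, the two endpoints, and the points $\xi_i\pm2^l\delta'$, $l\ge0$, that lie in the interval. Call the result $\hat\phi_i$. It is convex and satisfies $\hat\phi_i\ge\phi_i$.

If $|\xi_i^*-\xi_i|\ge\delta'$, there is a node $\xi_i+\theta(\xi_i^*-\xi_i)$ with $\theta\in[1/2,1]$. Convexity of $\hat\phi_i$, and then of $\phi_i$, gives

$$\hat\phi_i\Big(\frac{\xi_i+\xi_i^*}2\Big)-\phi_i(\xi_i)\le\frac{\phi_i(\xi_i+\theta(\xi_i^*-\xi_i))-\phi_i(\xi_i)}{2\theta}\le\frac{\phi_i(\xi_i^*)-\phi_i(\xi_i)}2.$$

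Otherwise, the inequality between the outer terms holds up to $\delta'N^{O(1)}$, by Lipschitz continuity.

Now minimize $\sum_i\hat\phi_i(\xi_i')$ over the box, subject to $E\xi'=(E\xi+h)/2$. With one variable in $[0,1]$ for each linear piece, this is an LP of the above form, and $(\xi+\xi^*)/2$ is feasible for it. Solving it to accuracy $\delta'$ gives

$$\|E\xi'-h\|_\infty\le\tfrac12\|E\xi-h\|_\infty+\delta',\qquad \phi(\xi')-\phi(\xi^*)\le\tfrac12(\phi(\xi)-\phi(\xi^*))+\delta'N^{O(1)}.$$

Take $\delta'=\delta N^{-O(1)}$ and repeat $O(\log N)$ times. Each LP has $O(N\log N)$ variables. ∎

**Proof of Proposition 2.4:** By (3), $\|f^j\|_\infty=N^{O(1)}$. Each step below uses Lemma 3.5 once, with at most $t+2$ equations and a sufficiently small $\delta=N^{-O(1)}$.

*Step (a).* Keep the equations of $\mathcal Z_t$ in orthonormal form, at a cost of $O(Nt)$ flops per iteration. Apply Lemma 3.5, and let $z^t$ be the orthogonal projection of its output onto the solution set of these equations. This moves the point by at most $\delta\sqrt N$.

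The point $z^*$ satisfies the equations and lies at distance at least $1/2$ from the boundary of the box. Mixing $z^t$ with $z^*$ therefore shows that $z^t$ is within $\delta N^{O(1)}$ of a point of $\mathcal Z_t$. The objective error of that point is $\delta N^{O(1)}$. Since $\psi$ is strongly convex on the box with modulus $1/(2\rho)$, we get $\|z^t-\hat z^t\|\le1/4$.

*Step (c).* For $p\in\Delta_N$, put $\sigma_j(p)=\max\{0,\ 3/16-p^Tf^j\}$. Minimizing $\|\sigma(p)\|^2$ is a problem of the form in Lemma 3.5, with equations $e^Tp=1$ and $p^Tf^j+\sigma_j-\sigma_j'=3/16$ in bounded nonnegative variables. Let $p^*$ be optimal and put $\sigma^*=\sigma(p^*)$.

Rescale the computed $p$ so that it lies in $\Delta_N$. Since $\sigma^*$ is the point of least norm in the convex set of feasible $\sigma$,

$$\|\sigma(p)-\sigma^*\|^2\le\|\sigma(p)\|^2-\|\sigma^*\|^2\le\delta N^{O(1)}.$$

If $\|\sigma(p)\|_\infty\le1/16$, then $p$ gives the second alternative. Otherwise, we use the optimality condition at $p^*$:

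$$\sum_j\sigma_j^*f^j\le\Big(\sum_j\sigma_j^*(p^*)^Tf^j\Big)e\le\frac3{16}(e^T\sigma^*)\,e.$$

Because $e^T\sigma(p)>1/16$, the vector $\lambda=\sigma(p)/e^T\sigma(p)$ gives the first alternative when $\delta$ is small enough.

*Step (d).* Add surplus variables, apply Lemma 3.5, and rescale the result into $\Delta_N$. The point found in step (c) satisfies each constraint $p^Tf^j\ge1/16$ with slack at least $1/16$. Mixing it in with weight $\delta N^{O(1)}$ gives $p^t\in\mathcal P_t$ with objective error $\delta N^{O(1)}$. The objective is strongly convex with modulus $1/2$, so $\|p^t-\hat p^t\|\le1/N$. ∎

### 3.4 Convergence Results for Algorithm IIP-EP

**Proof of Lemma 2.1:** (a) For each $i$, both $u_i$ and $v_i$ are at least $1/16$, and the larger is at least 8. Hence $u\circ v\ge e/2$. Also $u^Tv\le512n$. Multiplying by $\tau^2$ gives the inequalities defining $\mathcal W(\eta/2)$.

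(b) Let $(\bar x,\bar s)$ be the optimal pair in Assumption 2, or any optimal pair if the start is feasible. We first show that

$$x^T\bar s+\bar x^Ts\le3n\eta\mu_0. \tag{15}$$

For a feasible start, the left side equals $x^Ts$ by (5). Otherwise we argue as in [14]. The point $(x',s')=\eta(x^0,s^0)+(1-\eta)(\bar x,\bar s)$ lies in $\mathcal F(\eta)$ and dominates $(\bar x,\bar s)$. Moreover, $x'^Ts'\le(\eta^2+2\eta(1-\eta))n\mu_0\le2n\eta\mu_0$. By (5),

$$x^T\bar s+\bar x^Ts\le x^Ts'+x'^Ts=x^Ts+x'^Ts',$$

which proves (15).

The midpoint of $(x,s)$ and $(\bar x,\bar s)$ lies in $\mathcal F(\eta/2)$. By (15), its gap is at most $n\eta\mu_0$. Let $(\tilde u,\tilde v)\in\mathcal M$ be the corresponding scaled point. Since $D^{-1}x=Ds\ge\tau e$, we have

$$\tilde u,\tilde v\ge e/2,\qquad \tilde u^T\tilde v\le1024n.$$

As $\mathcal M$ contains a positive point, its central path exists [23]. In particular, it contains a positive $(u^c,v^c)$ with $u^c\circ v^c=256e$, and so $u^c+v^c\ge32e$. Set

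$$(u^*,v^*)=\tfrac34(u^c,v^c)+\tfrac14(\tilde u,\tilde v).$$

Then $u^*,v^*\ge e/8$ and $u^*+v^*\ge24e$. The gap is affine on $\mathcal M$, so $(u^*)^Tv^*\le192n+256n=448n$. These inequalities give $z^*\ge e$. Finally, (5) yields

$$\tfrac12e^T(u^*+v^*)\le\tilde v^Tu^*+\tilde u^Tv^*=\tilde u^T\tilde v+(u^*)^Tv^*\le1472n.$$

Hence $e^Tz^*\le17\cdot2944n+512\le2^{16}n$. ∎

**Proof of Theorem 2.5:** Suppose that $(x^k,s^k)\in\mathcal W(2^{-k})$. Because $ADR=I$, the affine map $\Pi$ takes values in $\mathcal M$, and $\Pi(\Lambda(u,v))=(u,v)$ for $(u,v)\in\mathcal M$. So $\Phi$ is affine, and the point $z^*$ of Lemma 2.1(b) satisfies (7).

By Theorem 2.3, step (c) returns $z$ with $\Lambda(\Pi(z))\ge0$. Lemma 2.1(a) then gives $(x^{k+1},s^{k+1})\in\mathcal W(2^{-k-1})$. The identity $\hat c-v=DA^TR^T(\hat c-v)$ shows that $y^{k+1}$ has the stated dual residual. The first assertion follows by induction.

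To bound $\gamma_2(G)$, use (5) to replace $u^Tv$ in the definition of $\Lambda$ by

$$(v^*)^Tu+(u^*)^Tv-(u^*)^Tv^*.$$

This does not change $\Phi$. It turns $\Lambda$ into an affine map on $\mathbb R^{2n}$, whose matrix $E$ has absolute row sums at most 2944 by Lemma 2.1(b). With $J=RAD$, we get

$$G=I-\frac1{16}\,E\begin{pmatrix}I-J&0&0\\0&J^T&0\end{pmatrix}.$$

By (3) and the triangle inequality, $\gamma_2(G)=O(\Gamma(R))$. Theorem 2.3 now gives the iteration bound.

For computation, make the same replacement with the known point $\Pi(0)\in\mathcal M$ instead of $(u^*,v^*)$. An evaluation of $f$, or a product with $G^T$, then takes $O(1)$ products with $A,A^T,R,R^T$ and $O(n)$ further flops. If $\Gamma(R)=O(\log n)$, there are $T=\tilde O(\sqrt n)$ inner iterations. Proposition 2.4 bounds their other work by $\tilde O(nT^2+T^{7/2})=\tilde O(n^2)$. ∎

### 3.5 The Lower Bound

The proof builds $M$ while answering the queries, following the resisting-oracle method; see [16].

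**Proof of Theorem 2.7:** Let $K=\lceil128\sqrt n\rceil$, $k=\lfloor n/(16K)\rfloor$ and $m=kK$. Then $k=\Theta(\sqrt n)$ and $k\le K/2$. We show that $k-2$ queries do not suffice.

Split the rows of $M$ into blocks $\mathcal I_1,\dots,\mathcal I_k$ of size $K$. Split its columns into blocks $\mathcal J_1,\dots,\mathcal J_{k-1}$ of size $K$ and a remaining block $\mathcal J_0$, with indicator vector $h_0$. We will choose $g_j$ supported on $\mathcal I_j$ and $h_j$ supported on $\mathcal J_j$, $j\ge1$, each with entries in $[-1,1]$ and $\ell_1$ norm $K/2$. Set

$$M=\frac1{\sqrt n}\,g_1h_0^T+\frac12\sum_{j=1}^{k-1}(g_{j+1}-g_j)h_j^T. \tag{16}$$

Then $M=[g_1,\dots,g_k]\,Y$, where the rows of the first factor and the columns of $Y$ have norm at most 1. By the Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities, all minors of $M$ lie in $[-1,1]$.

Number the queries $(a^t,d^t)$, $t=1,\dots,k$, as follows. The first is $(e,0)$, whose answer determines $b$. The next $k-2$ are those of the algorithm. The last is $(0,\ s_{\mathcal B}-e)$, where $(x,s)$ is the output and $\mathcal B$ indexes the identity block.

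On receiving query $t$, choose $g_t$ orthogonal to $d^1,\dots,d^t$. If $t<k$, also choose $h_t$ orthogonal to $a^1,\dots,a^t$. Such vectors exist. Indeed, the intersection of $[-1,1]^K$ with $t$ hyperplanes through the origin has a vertex with at least $K-t\ge K/2$ entries equal to $\pm1$, and we can scale this vertex down.

The terms of (16) with $j\ge t$ contribute nothing to $Ma^t$ or $M^Td^t$. The answer to query $t$ is therefore determined by vectors already chosen, and it is consistent with the final $M$.

Suppose that the output is feasible and $x^Ts\le n/2$. Write $x=e+u$ and $s=e+v$. Then $u_{\mathcal B}=-Mu_{\mathcal N}$, $v_{\mathcal N}=M^Tv_{\mathcal B}$ and $u^Tv=0$, so

$$x^Ts=n+e^T(u+v). \tag{17}$$

In particular, $e^T(x+s)\le3n/2$, and hence $\|u\|_1+\|v\|_1\le4n$.

Let $\bar g=\sum_{j\ge1}\operatorname{sign}(g_j)$ and $\bar h=\sum_{j\ge1}\operatorname{sign}(h_j)$. Their entries lie in $[-1,1]$. From (16),

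$$M^T\bar g=\frac K{2\sqrt n}\,h_0,\qquad M\bar h=\frac K4(g_k-g_1),\qquad Mh_0=\frac{|\mathcal J_0|}{\sqrt n}\,g_1.$$

The first identity gives $|h_0^Tu_{\mathcal N}|\le2\sqrt n\,\|u\|_1/K$. Since $g_k^Tv_{\mathcal B}=0$, the second gives $|g_1^Tv_{\mathcal B}|\le4\|v\|_1/K$. The third then gives $|h_0^Tv_{\mathcal N}|\le4\sqrt n\,\|v\|_1/K$. Therefore

$$\sum_{i\in\mathcal J_0}(u_i+v_i)\ge-\frac{16n\sqrt n}K\ge-\frac n8.$$

There are at most $2kK\le n/8$ other indices, and each has $u_i+v_i\ge-2$. By (17), $x^Ts\ge n-n/8-n/4>n/2$, a contradiction. ∎

## 4 Concluding Remarks

The condition number used in [14] describes the cost of solving one Newton system. Theorem 2.5 shows that the norm $\gamma_2$ of the scaled tableau controls the cost of an entire long step. A suitable basis makes this norm logarithmic for every matrix and every scaling.

The results have several limits. Corollary 2.6 counts inner iterations and excludes the construction of the bases. That construction is polynomial, but it forms the tableau and solves semidefinite programs. Our running-time gain therefore comes from the Cholesky preconditioner in Corollary 2.8. We have not optimized the constants or analyzed rounding errors. Theorem 2.7 concerns deterministic methods and a single given basis, so it does not rule out gains from randomization or from frequent changes of basis.

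Two questions remain open. The first is whether $\sqrt n$ can be replaced by $\sqrt m$, as in [12], while building only polylogarithmically many preconditioners per bit. The second is whether Algorithm EP has a version that stores $O(1)$ vectors and does $\tilde O(n)$ additional work per iteration. That would reduce the overhead in Theorem 2.5 from $\tilde O(n^2)$ to $\tilde O(n^{3/2})$.
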